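# The Modified Newton SQP Method for Second-Order Cone Programs Can Fail on an Open Set of Well-Posed Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Line search sequential quadratic programming (SQP) for nonlinear second-order cone programming is known to converge globally when its iterates, multipliers and matrices are bounded and the matrices are uniformly positive definite. The modified Newton method evaluates the Hessian of the Lagrangian at the last subproblem multiplier and raises its smallest eigenvalue to a positive margin.

In this paper, we show that this method can converge to an infeasible point although the objective function is strongly convex and the constraint Jacobian has uniformly full rank on the whole space. The failure occurs from an open set of starting points, and it survives all sufficiently small $C^5$ perturbations of the data. The problems have three variables and the cone $K^2$ or $K^1\times K^1$. The result is proved for backtracking factors $\beta\in[0.95,1)$, which includes the value used in Kato's implementation.

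It holds for both eigenvalue shifting and eigenvalue clipping, and for each margin $\delta(1+\|H_k\|)^a$ with $0\le a<1$, where $H_k$ is the Hessian. The range of $a$ is sharp. For $a=1$, on problems with the two properties above and bounded second derivatives, every run is bounded and its accumulation points satisfy the KKT conditions.

## 1 Introduction

Kato [7] and Kato and Fukushima [8] extended Han's SQP method [4] to nonlinear second-order cone programming (NSOCP). Theorem 1 of [7] gives global convergence under the assumptions that the iterates and multipliers are bounded and that the matrices $M_k$ are bounded and uniformly positive definite.

The experiments in [7] use, among other choices, a *modified Newton formula*. When the Hessian of the Lagrangian is not positive definite, it is shifted so that its smallest eigenvalue becomes $0.1$. Section 4 of [7] states that the resulting method converges whenever its subproblems are feasible. However, the matrix now depends on the previous multiplier, and the next multiplier depends on the matrix, so the boundedness assumptions have to be verified. One might hope that a strong constraint qualification implies them, at least for generic data.

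Several failures of line search Newton methods are known.

- Powell's example [11] for nonlinear equations converges to a point where the Jacobian is singular. Byrd, Marazzi and Nocedal [2] analyze failures of this kind.
- Mascarenhas [9] and Jarre and Toint [6] construct particular unconstrained problems on which Newton's method converges to a nonstationary point.
- Wächter and Biegler [13], whose example is closest in spirit to ours, show that a class of interior point methods can stall at an infeasible point of a well-posed problem. Their steps are cut by the requirement of staying in the interior, which SQP does not have.
- Andreani, Martínez and Santos [1] give Newton–Lagrange sequences that converge to a minimizer while the gradient of the Lagrangian does not tend to zero.
- Convexifying the Hessian can destroy fast local convergence [3, 5].

We know of no earlier example in which eigenvalue-modified SQP fails, stably under perturbation of the data, on problems whose Jacobian has uniformly full rank.

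In this paper, we construct such an example for backtracking factors $\beta\ge0.95$ (Theorem 2). On the same problems the choice $M_k=I$ succeeds from every starting point. So does the modified Newton method, if its margin is proportional to $1+\|H_k\|$ (Theorem 1). No smaller power of $1+\|H_k\|$ suffices.

The idea is as follows. A large multiplier makes every direction expensive in the subproblem except one eigenvector $v$. If both constraints are almost flat along $v$, the subproblem proposes a very long step along $\pm v$, and the line search accepts very little of it. Flatness of both constraints means two equations, whereas motion along $v$ can solve only one. A generic perturbation therefore seems to remove the difficulty. In our construction, however, the iterates oscillate along $v$ with an amplitude that locks to the residual of the second equation. A slow drift then drives both to zero at the rate $1/k$.

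The paper is organized as follows. Section 2 defines the class of problems. Subsection 3.1 states the algorithm, and Subsection 3.2 proves the convergence result. Section 4 constructs the example. Section 5 contains concluding remarks.

We write $K^l:=\{(u_0,\bar u)\in\Re\times\Re^{l-1}\mid u_0\ge\|\bar u\|\}$, so that $K^1=[0,\infty)$. The matrix $\nabla h$ is the transposed Jacobian of $h$. Norms are Euclidean or spectral. The notation $A\asymp B$ means that $A/B$ lies between two positive constants. The letter $C$ denotes a positive constant whose value may change from line to line.

## 2 Nonlinear Second-Order Cone Program

We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad h(x)\in K:=K^{l_1}\times\cdots\times K^{l_s},\tag{1}$$

where $x\in\Re^n$. Its Lagrangian is $L(x,\mu):=f(x)-\mu^Th(x)$, and its KKT conditions are

$$\nabla f(x)-\nabla h(x)\mu=0,\qquad h(x)\in K,\qquad\mu\in K,\qquad\mu^Th(x)=0.\tag{2}$$

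The constraint violation is

$$V(x):=\sum_{j=1}^s\max\{0,\|\bar h_j(x)\|-h_{j0}(x)\}.$$

**Definition 1** *Problem (1) is well posed if the following conditions hold.*

*(W.1) The functions $f$ and $h$ are $C^2$ with bounded second derivatives on $\Re^n$, and $f$ is strongly convex.*

*(W.2) There is $c>0$ such that $\|\nabla h(x)\mu\|\ge c\|\mu\|$ for all $x$ and $\mu$.*

Under (W.2), every feasible point is nondegenerate and every linearization of the constraint is strictly feasible. Moreover, $V$ has a descent direction at every infeasible point.

**Example 1** Two inequalities $c_1(x)\le0$, $c_2(x)\le0$ can be written in the form (1) in two ways.

(i) Take $K=K^1\times K^1$ and $h=(-c_1,-c_2)$. Then $V=\max\{0,c_1\}+\max\{0,c_2\}$, and we write $\mu=(\nu_1,\nu_2)$.

(ii) Take $K=K^2$ and $h=\frac12(-c_1-c_2,\ c_2-c_1)$. Then $V=\max\{0,c_1,c_2\}$, and we write $\mu=(\nu_1+\nu_2,\ \nu_1-\nu_2)$.

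In both cases $L=f+\nu_1c_1+\nu_2c_2$, and $\mu\in K$ means $\nu_1,\nu_2\ge0$. Put $\chi:=1$ in case (i) and $\chi:=0$ in case (ii). Then

$$V\ge c_2+\chi c_1\ \text{ everywhere, with equality where }c_2\ge c_1\ge0.\tag{3}$$

The *distance* between two such problems with $C^5$ data is the supremum over $\Re^n$ of all derivatives of orders $0,\dots,5$ of the difference of their triples $(f,c_1,c_2)$. Open sets of problems refer to this distance.

## 3 Sequential Quadratic Programming Algorithm for NSOCP

### 3.1 Algorithm

The subproblem at $x^k$ is

$$\min\ \nabla f(x^k)^Td+\tfrac12d^TM_kd\quad\text{s.t.}\quad h(x^k)+\nabla h(x^k)^Td\in K,\tag{4}$$

where $M_k$ is positive definite. For a well-posed problem it has a unique solution $\Delta x^k$ and a unique multiplier $\mu^k$. With $d=\Delta x^k$, they satisfy

$$\nabla f(x^k)+M_kd=\nabla h(x^k)\mu^k,\qquad\mu^k\in K,\qquad(h(x^k)+\nabla h(x^k)^Td)^T\mu^k=0.\tag{5}$$

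The merit function is $P_\alpha:=f+\alpha V$. The following is Algorithm 1 of [7], without equality constraints.

**Algorithm 1**

**Step 0** Choose $x^0$, $\sigma,\beta\in(0,1)$ and $\alpha_0,\tau>0$. Set $k:=0$.

**Step 1** Choose $M_k$ and compute $(\Delta x^k,\mu^k)$. Stop if $\Delta x^k=0$.

**Step 2** If $\alpha_k\ge\max_j\mu^k_{j0}$, set $\alpha_{k+1}:=\alpha_k$. Otherwise set $\alpha_{k+1}:=\max_j\mu^k_{j0}+\tau$.

**Step 3** Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$P_{\alpha_{k+1}}(x^k)-P_{\alpha_{k+1}}(x^k+t\Delta x^k)\ge\sigma t\,\Delta x^{kT}M_k\Delta x^k.\tag{6}$$

**Step 4** Set $x^{k+1}:=x^k+t_k\Delta x^k$ and $k:=k+1$. Return to Step 1.

We study two standard ways of convexifying a Hessian [10, Section 3.4]. Both start with $M_0:=I$. For $k\ge1$, let $H_k:=\nabla^2_{xx}L(x^k,\mu^{k-1})$ and let $\xi_k$ be its smallest eigenvalue. Given $\delta>0$ and $a\in[0,1]$, define the margin

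$$\delta_k:=\delta(1+\|H_k\|)^a.$$

**Shifting rule.** Set $M_k:=H_k+\max\{0,\delta_k-\xi_k\}I$.

**Clipping rule.** Obtain $M_k$ from $H_k$ by replacing each eigenvalue smaller than $\delta_k$ with $\delta_k$.

Whenever $\xi_k\le0$, the modified Newton formula of [7] coincides with the shifting rule for $a=0$ and $\delta=0.1$.

### 3.2 Global Convergence

We first show that a bound on the condition numbers of $M_k$ can replace the boundedness assumptions of [7], provided that $M_k$ grows at most linearly with the multiplier. The techniques in this subsection are standard; see [12] for related results.

**Lemma 1** *For a well-posed problem, the step sizes satisfy*

$$t_k\ge\min\Big\{1,\ \frac{\Delta x^{kT}M_k\Delta x^k}{C\alpha_{k+1}\|\Delta x^k\|^2}\Big\}$$

*with $C$ independent of $k$.*

**Proof** Write $x=x^k$, $d=\Delta x^k$ and $\alpha=\alpha_{k+1}$. By (5), the Cauchy–Schwarz inequality and Step 2,

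$$\nabla f(x)^Td+d^TM_kd=-\mu^{kT}h(x)\le\alpha V(x).$$

The violation is a convex Lipschitz function of $h$, and this function vanishes at $h(x)+\nabla h(x)^Td$. Hence (W.1) gives $V(x+td)\le(1-t)V(x)+Ct^2\|d\|^2$ for $t\in[0,1]$. Since $\alpha\ge\alpha_0$, we obtain

$$P_\alpha(x+td)\le P_\alpha(x)-t\,d^TM_kd+C\alpha t^2\|d\|^2.$$

The assertion follows from (6). ∎

**Theorem 1** *Let problem (1) be well posed. Put $\mu^{-1}:=0$, and suppose that there are numbers $m_k$ and a constant $C$ such that*

$$m_kI\preceq M_k\preceq Cm_kI,\qquad C^{-1}\le m_k\le C(1+\|\mu^{k-1}\|).\tag{7}$$

*Then, for any choices in Step 0, Algorithm 1 either stops at a KKT point or generates a bounded sequence $\{(x^k,\mu^k)\}$ whose accumulation points satisfy (2). This applies to $M_k=I$, and to the shifting and clipping rules with $a=1$.*

**Proof** If the algorithm stops, (5) gives (2). Suppose that it does not stop, and let

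$$W_k:=V(x^k)+\frac{f(x^k)-\min f}{\alpha_{k+1}}\ge0,$$

where the minimum is taken over $\Re^n$. Write $d=\Delta x^k$ and $\alpha=\alpha_{k+1}$. Since the penalty parameters are nondecreasing, (6) gives

$$W_k-W_{k+1}\ge\sigma t_k\,d^TM_kd/\alpha.\tag{8}$$

Thus $V(x^k)\le W_0$ and $f(x^k)-\min f\le\alpha W_0$. By (W.1), $\|\nabla f(x^k)\|\le C\sqrt\alpha$.

By (W.2), subproblem (4) has a feasible point of norm at most $CV(x^k)\le C$. Comparing its objective value with that of $d$ gives $\|d\|\le C(1+\|\nabla f(x^k)\|/m_k)$. Together with (5), (7) and Step 2, this yields

$$m_k\|d\|\le C(m_k+\sqrt\alpha),\qquad\|\mu^k\|\le C(\sqrt\alpha+m_k\|d\|),\qquad m_k\le C\alpha.$$

Suppose that the penalty parameter is increased infinitely often. Then it tends to infinity, and $\alpha\le\|\mu^k\|+\tau$ at each increase. At all sufficiently late increases, the three estimates give $m_k\ge\alpha/C$ and $\|d\|\ge1/C$. Lemma 1 then gives $t_k\ge1/C$. By (8), $W_k$ falls by a fixed positive amount infinitely often, which is impossible.

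Hence $\{\alpha_k\}$ is bounded, and so are $\{x^k\}$, $\{\mu^k\}$ and $\{M_k\}$. By Lemma 1, $\inf_kt_k>0$, and (8) gives $\Delta x^k\to0$. Passing to the limit in (5) and in the constraint of (4) proves (2).

For either rule with $a=1$, condition (7) holds with $m_0=1$ and $m_k=\delta_k$ for $k\ge1$. ∎

## 4 False Convergence

Throughout this section we fix $\delta>0$, $a\in[0,1)$, one of the two rules, and one of the two formulations in Example 1.

### 4.1 A Planar Recurrence

After rescaling, an iteration on our problems will be close to the following map. For $S\in[0,0.1]$, put $\rho:=1+2.1S$ and

$$G(X,E):=\frac32+\frac EX+\frac1{X^2},\qquad D(X):=\Big(\frac{1+SX^2}{\rho}\Big)^{(1-a)/2},$$

$$\Phi_\theta(X,E):=\frac1{D(X)}\big((1-\theta G(X,E))X,\ E\big).$$

The number $\theta\in[0.95,1]$ represents the rounding of the step size to a power of $\beta$. We treat it as arbitrary at each step. Define

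$$T:=\{0.4\le|X|\le4,\ \ 0.005\le E\le0.8\},$$

$$T':=\{0.3\le|X|\le5,\ \ 0.004\le E\le0.81\}.$$

On $T'$ we have

$$G\ge\tfrac32-\tfrac14E^2\ge1.3,\qquad|GX|\le12.\tag{9}$$

The next lemma shows that the recurrence is trapped, even in the presence of small errors.

**Lemma 2** *There is $S_0\in(0,0.1]$ such that for each $S\in(0,S_0]$ there is $\varepsilon>0$ with the following property. If $z_1\in T$ and*

$$\|z_{j+1}-\Phi_{\theta_j}(z_j)\|\le\varepsilon,\qquad\theta_j\in[0.95,1]\qquad(j=1,\dots,k),$$

*then $z_1,\dots,z_{k+1}\in T'$.*

**Proof** First take $S=0$ and no errors, and start from $(X_0,E)\in T$. Then $E$ is constant and

$$X_{j+1}=-\operatorname{sgn}(X_j)\big(u_j+\theta_jE\operatorname{sgn}(X_j)\big),\qquad u_j:=(\tfrac32\theta_j-1)|X_j|+\frac{\theta_j}{|X_j|}.$$

We have

$$1.27<2\sqrt{0.425\cdot0.95}\le u_j\le\frac{|X_j|}2+\frac1{|X_j|}.$$

The right side is convex in $|X_j|$ and is at most $2.7$ on $[0.4,4]$. By induction, the signs of $X_j$ alternate and $0.47\le|X_j|\le3.5$ for $j\ge1$. Put

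$$\Sigma:=\sum_{j=0}^{2000}(X_j^2-2.1).$$

We determine the sign of $\Sigma$ near the two ends of the range of $E$.

(i) Let $0.79\le E\le0.8$. Of two consecutive terms with indices at least $1$, one has modulus at least $1.27+0.95\cdot0.79$, and the other has modulus at least $0.47$. The sum of their squares exceeds $4.3$. Hence $\Sigma\ge-2.1+1000\cdot0.1>1$.

(ii) Let $0.005\le E\le0.01$. Then $|X_j|\ge1.26$ for $j\ge1$. The upper bound on $u_j$ gives successively

$$|X_1|\le2.71,\qquad|X_2|\le1.74,\qquad|X_3|\le1.46,\qquad|X_j|\le1.434\quad(j\ge4).$$

Since $1.434^2<2.06$, we get $\Sigma\le4\cdot13.9-1997\cdot0.04<-1$.

Now let $S>0$ be small, still without errors. For $2001$ steps the orbit differs by $O(S)$ from the orbit for $S=0$, uniformly in the initial point in $T$ and in the numbers $\theta_j$. In particular, it stays in the interior of $T'$, and $0.4<|X_{2001}|<4$. Moreover,

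$$\log D(X)=\tfrac12(1-a)S(X^2-2.1)+O(S^2),$$

and therefore

$$\log(E_{2001}/E_0)=-\tfrac12(1-a)S\,\Sigma+O(S^2),$$

where $\Sigma$ is computed for $S=0$. Thus $E_{2001}<E_0$ in case (i), and $E_{2001}>E_0$ in case (ii). In all cases $E_{2001}=E_0+O(S)$.

Consequently, for small $S$, every composition of $2001$ maps $\Phi_{\theta_j}$ sends $T$ into the interior of $T$. Fix such an $S$. By compactness of $T\times[0.95,1]^{2001}$ and continuity, this inclusion and the intermediate inclusions in $T'$ persist under errors of size at most some $\varepsilon>0$. Apply this to consecutive blocks of $2001$ steps. ∎

### 4.2 The Problems

Write $x=(p,w,y)\in\Re^3$, and let $e_p,e_w,e_y$ be the coordinate vectors. Put $q:=\rho-1$ for the shifting rule and $q:=\rho$ for the clipping rule. Define

$$N(x):=\tfrac12(qp^2-w^2+y^2)+(q+1)\big(\tfrac12p^2w-pw^2\big)+\big(\tfrac12+2S\big)yw^2.$$

Choose a smooth function $B$ with compact support such that $B=1+N$ near the origin and $\|\nabla B\|\le0.1$ everywhere. For instance, let $\zeta$ be a smooth cutoff function equal to $1$ near the origin, and take

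$$B(x)=\zeta(x/\ell_1)+\zeta(x/\ell_2)N(x)$$

with $\ell_1$ large and $\ell_2$ small. For a parameter $\Lambda\ge1$, the *model problem* is given by

$$\hat f=\tfrac14p^2+\tfrac12(w^2+y^2),\qquad\hat c_1=p+B(x),\qquad\hat c_2=2+\Lambda(y+Sp+w^2).\tag{10}$$

Let $\mathcal P(r)$ be the set of problems $(f,c_1,c_2)$ at distance less than $r$ from (10).

The matrix $\nabla^2\hat c_1(0)=\operatorname{diag}(q,-1,1)$ has the simple smallest eigenvalue $-1$. For a problem in $\mathcal P(r)$ with $r$ small, and for $x$ near the origin, let $v(x)$ be the unit eigenvector for the smallest eigenvalue of $\nabla^2c_1(x)$ whose $w$-component is positive. Write $\partial_vu:=\nabla u^Tv$, and define

$$\varphi:=\partial_vc_1,\qquad\varphi_2:=\frac{\partial_vc_2}{\Lambda},\qquad\lambda:=\frac{\partial_v\varphi_2}{\partial_v\varphi},\qquad\kappa:=\frac{\partial_vy}{\partial_v\varphi},$$

$$\psi:=\varphi_2-\lambda\varphi,\qquad\omega:=y-\kappa\varphi.$$

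These functions are formed from the data of the perturbed problem itself. They satisfy the exact identities

$$\partial_v\psi=-\varphi\,\partial_v\lambda,\qquad\partial_v\omega=-\varphi\,\partial_v\kappa.\tag{11}$$

Thus $\psi$ and $\omega$ change only to second order during a small oscillation along $v$ around $\varphi=0$.

**Lemma 3** *For the model problem, $\lambda(0)=3/2$ and, up to terms of order $\|x\|^2$,*

$$v=(2w-p,\ 1,\ -(\tfrac12+2S)w),\qquad\varphi=w-p,\qquad\psi=(\tfrac32-S)p,\qquad\omega=y.\tag{12}$$

*If $r$ is small, every problem in $\mathcal P(r)$ is well posed. On a fixed ball about the origin, the map $\Psi:=(\varphi,\psi,\omega)$ depends continuously in $C^2$ on the problem and is bi-Lipschitz with uniform constants.*

**Proof** Near the origin, the $(p,w)$ and $(y,w)$ entries of $\nabla^2\hat c_1$ are $(q+1)(p-2w)$ and $(1+4S)w$. First-order perturbation of the eigenvector $e_w$ divides them by $-1-q$ and $-2$, respectively. This gives the formula for $v$.

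Next,

$$\nabla\hat c_1=(1+qp,-w,y)+O(\|x\|^2),\qquad\nabla\hat c_2/\Lambda=(S,2w,1).$$

Hence $\varphi=w-p$ and $\varphi_2=\frac32w-Sp$ to first order. Therefore $\partial_v\varphi(0)=1$, $\lambda(0)=3/2$ and $\kappa(0)=0$, and (12) follows.

For $C^5$ data, the functions $v,\varphi,\varphi_2$ are $C^3$, and $\lambda,\kappa,\Psi$ are $C^2$. They depend continuously on the data because the eigenvalue is simple. By (12), the derivative of $\Psi$ is uniformly close to a fixed nonsingular matrix on a small ball. This proves the bi-Lipschitz property.

Condition (W.1) is clear. At every point of $\Re^3$, the Jacobian of $(c_1,c_2/\Lambda)$ with respect to $(p,y)$ is within $1/2$ of the identity. Thus $\|\nu_1\nabla c_1+\nu_2\nabla c_2\|\ge\frac12\|(\nu_1,\nu_2)\|$, which gives (W.2). ∎

Near the origin, the functions $\lambda$ and $\psi$ of the model problem do not depend on $\Lambda$ or on the cutoff. They depend smoothly on $S\in[0,0.1]$. Hence there is a constant $C_0$ such that

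$$|\partial_v\lambda(0)|<C_0,\qquad\|\nabla^2\psi(0)\|<C_0$$

for all these $S$. We now fix

$$0<S\le\min\{S_0,\ 1/(100C_0+1)\},\tag{13}$$

together with the function $B$ and the number $\varepsilon$ of Lemma 2. We shall choose $\Lambda$ next, and $r$ after $\Lambda$.

### 4.3 One Iteration

Suppose that iteration $k\ge1$ starts at $x$, and that the previous subproblem had multipliers $(\nu_1,\nu_2)=(\nu,0)$ with $\nu>0$. Define

$$b=b(\nu):=\frac{S\delta\,(\max\{q,1\}\,\nu)^a}{\rho\nu},\qquad z=(X,E):=\frac{(\varphi(x),\psi(x))}{\sqrt b}.\tag{14}$$

We call the state $(x,\nu)$ *admissible* if $\|x\|\le r$ and $z\in T'$. The next lemma identifies the iteration with the recurrence of Subsection 4.1.

**Lemma 4** *Let $\Lambda$ be sufficiently large, and then let $r$ be sufficiently small. Consider any problem in $\mathcal P(r)$, any $\sigma\in(0,1)$, $\beta\in[0.95,1)$ and $\alpha_k,\tau>0$, and any admissible state $(x,\nu)$. Then $\xi_k<0$, and the subproblem has multipliers $(\nu_+,0)$ with $\nu_+>0$. The next state $(x_+,\nu_+)$ and its rescaling $z_+$ satisfy the following.*

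*(a) $\|z_+-\Phi_\theta(z)\|\le\varepsilon$ for some $\theta\in[0.95,1]$.*

*(b) $b\le\psi(x)-\psi(x_+)\le Cb$ and $|\omega(x_+)-\omega(x)|\le Cb$.*

*(c) $\|\Delta x^k\|\asymp b^{-1/2}$ and $t_k\asymp b$.*

*The constants in (b) and (c) do not depend on $r$.*

**Proof** For fixed $\Lambda$, let $o(1)$ denote a quantity that tends to zero as $r\to0$, uniformly over the problems, parameters and states in the statement. Constants in $O(\cdot)$ may depend on $\Lambda$ but not on $r$. Functions are evaluated at $x$ unless stated otherwise.

Since $\sqrt b=\psi/E$, we have $b=o(1)$. It follows from (14) that $\nu\to\infty$ and $1/\nu=O(b)$. Put

$$Z:=\varphi^2+b/S.$$

Then $|\varphi|\asymp\sqrt b$, $Z\asymp b$ and

$$\frac{\varphi^2}Z=\frac{SX^2}{1+SX^2}\ge\frac S{12}.\tag{15}$$

*(i) The matrix.* We have

$$H_k/\nu=\nabla^2c_1+O(1/\nu)=\operatorname{diag}(q,-1,1)+o(1).$$

Thus $\xi_k<0$, and the corresponding unit eigenvector is $\tilde v=v+O(b)$. By (14),

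$$\frac{\delta_k}{\rho\nu}=\frac bS(1+o(1)),$$

so $\delta_k/\nu=o(1)$. Under either rule,

$$M_k^{-1}=\frac{\tilde v\tilde v^T}{\delta_k}+\frac{R_0+o(1)}{\nu}.\tag{16}$$

Here $R_0=\operatorname{diag}(1/\rho,0,1/2)$ for shifting, and $R_0=\operatorname{diag}(1/\rho,0,1)$ for clipping.

*(ii) The subproblem.* We first solve (4) with the first constraint imposed as an equation and the second omitted. The solution and multiplier are

$$d=-M_k^{-1}(\nabla f+\nu_+\nabla c_1),\qquad\nu_+=\frac{c_1-\nabla c_1^TM_k^{-1}\nabla f}{\nabla c_1^TM_k^{-1}\nabla c_1}.$$

We have $c_1=1+o(1)$, $\nabla c_1=e_p+o(1)$ and

$$\nabla c_1^T\tilde v=\varphi+O(b)=\varphi(1+o(1)).$$

By (16), the numerator of $\nu_+$ is $1+o(1)$, and its denominator is $(Z/\delta_k)(1+o(1))$. Hence

$$\frac{\nu_+}{\nu}=\frac{\rho}{1+SX^2}+o(1),\qquad\frac{b(\nu_+)}{b}=\Big(\frac{\nu_+}{\nu}\Big)^{a-1}=D(X)^2+o(1).\tag{17}$$

Substituting into the formula for $d$ gives

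$$d=-\frac{\varphi}{Z}(1+o(1))\,v-\frac{b}{SZ}\,e_p+o(1).\tag{18}$$

The first $o(1)$ in (18) is a scalar and the last is a vector. Replacing $\tilde v$ by $v$ costs only $O(b^{-1/2})O(b)=o(1)$.

Now use $\varphi_2=\psi+\lambda\varphi$, $\lambda=\frac32+o(1)$ and $\nabla c_2^Te_p/\Lambda=S+o(1)$. With $G=G(X,E)$, we obtain

$$\frac{\nabla c_2^Td}{\Lambda}=-\frac{\varphi\varphi_2+b}{Z}+o(1)=-\frac{\varphi^2}{Z}(G+o(1)).\tag{19}$$

Since $c_2=2+o(1)$, relations (9), (15) and (19) give $c_2+\nabla c_2^Td<0$ when $\Lambda$ is large. Also $\nu_+>0$. Therefore $d=\Delta x^k$, and the multipliers are $(\nu_+,0)$.

*(iii) The line search.* The long trial steps leave the neighborhood of the origin, so we need estimates valid for all $t>0$. Put $\alpha=\alpha_{k+1}$ and

$$F(t):=\frac{P_\alpha(x+td)-P_\alpha(x)+\sigma t\,d^TM_kd}{\alpha\Lambda}.$$

A trial value $t$ is accepted exactly when $F(t)\le0$.

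By (18), both $\|d\|^2$ and $(e_w^Td)^2$ equal $(\varphi/Z)^2(1+o(1))$. The Hessian of $c_2$ is within $O(r)$ of $2\Lambda e_we_w^T$ on all of $\Re^3$. Thus, for all $t>0$,

$$\frac{c_2(x+td)-c_2(x)}{\Lambda}=\frac{\varphi^2}{Z}\Big(-(G+o(1))\,t+(1+o(1))\frac{t^2}{Z}\Big).$$

The remaining terms of $F$ are small in comparison. First, since $\nabla c_1^Td=-c_1$,

$$|c_1(x+td)-c_1(x)|\le2t+C_1t^2\|d\|^2,$$

where $C_1$ does not depend on $\Lambda$. Next, $1/\alpha\le1/\nu_+=O(b)$, so that

$$|f(x+td)-f(x)|/\alpha=o(1)\,(t+t^2\|d\|^2),$$

$$0\le d^TM_kd/\alpha=(\nu_+c_1-\nabla f^Td)/\alpha\le2.$$

Combining these estimates with (3), (9) and (15), we find a number $e=C_2/\Lambda+o(1)$, with $C_2$ independent of $\Lambda$, such that

$$F(t)\ge\frac{\varphi^2}{Z}\Big(-(1+e)Gt+(1-e)\frac{t^2}{Z}\Big)\qquad(t>0),$$

$$F(t)\le\frac{\varphi^2}{Z}\Big(-(1-e)Gt+(1+e)\frac{t^2}{Z}\Big)\qquad(0<t\le2GZ).$$

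In the second inequality we used $\|td\|=O(\sqrt b)$, which ensures that equality holds in (3) at $x+td$.

Because $GZ=O(b)$, the trial value $1$ is rejected. So $t_k$ is accepted and $t_k/\beta$ is rejected. The number $\vartheta:=t_k/(GZ)$ therefore satisfies

$$0.95\,\frac{1-e}{1+e}\le\vartheta\le\frac{1+e}{1-e}.\tag{20}$$

For large $\Lambda$ and small $r$, we have $0.9\le\vartheta\le1.1$. Together with (18), this proves (c).

*(iv) The new state.* By (18),

$$x_+-x=-\vartheta G\Big(\varphi(1+o(1))\,v+\frac bS\,e_p\Big)+o(1)\,b.\tag{21}$$

Since $\partial_v\varphi=1+o(1)$, Taylor's formula gives

$$\varphi(x_+)/\sqrt b=(1-\vartheta G)X+o(1).\tag{22}$$

By (11), the derivatives of $\psi$ and $\omega$ along $v$ are $O(\sqrt b)$. Hence (21) changes both functions by $O(b)$.

It remains to find the sign of the change in $\psi$. By (9), (11) and (21), Taylor's formula for $\psi(x_+)-\psi(x)$ has the following three contributions.

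- The linear term along $e_p$ is $-\vartheta G(\frac32-S+o(1))\,b/S$, which is at most $-1.6\,b/S$.
- The linear term along $v$ has modulus at most $(1.1\cdot12\cdot5\,C_0+o(1))\,b$.
- The quadratic term has modulus at most $(\frac12(1.1\cdot12)^2C_0+o(1))\,b$.

The last term of (21) contributes $o(1)b$. Thus, by (13),

$$\psi(x_+)-\psi(x)\le-(1.6/S-160C_0)\,b\le-b.$$

This proves (b).

Finally, (17), (22) and $\psi(x_+)/\sqrt b=E+o(1)$ give $z_+=\Phi_\vartheta(z)+o(1)$. By (20), the distance from $\vartheta$ to $[0.95,1]$ is at most a constant independent of $\Lambda$ times $1/\Lambda+o(1)$. The map $\Phi_\theta$ does not depend on $\Lambda$. Taking $\Lambda$ large and then $r$ small proves (a). ∎

### 4.4 Convergence to an Infeasible Point

We can now establish the main result.

**Theorem 2** *Fix $\delta>0$, $a\in[0,1)$, the shifting or the clipping rule, and $K=K^2$ or $K=K^1\times K^1$. There are a nonempty open set $\mathcal U$ of well-posed $C^5$ problems in three variables and a nonempty open set $U\subset\Re^3$ with the following property.*

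*For every problem in $\mathcal U$, every $x^0\in U$, and all $\sigma\in(0,1)$, $\beta\in[0.95,1)$ and $\alpha_0,\tau>0$, Algorithm 1 generates an infinite sequence converging to an infeasible point $x^\infty$. This point is not stationary for $V$. Moreover, $\xi_k<0$ for all $k\ge1$, and as $k\to\infty$,*

$$\|x^k-x^\infty\|\asymp k^{-1},\qquad t_k\asymp k^{-2},\qquad\|\Delta x^k\|\asymp k,\qquad\|\mu^k\|\asymp k^{2/(1-a)}.$$

**Proof** Take $\Lambda\ge4/S$ and $r$ as in Lemmas 3 and 4. We show first that suitable states are trapped, and then that the initial iteration produces such a state.

*(i) Trapping.* Write $\varphi_k,\psi_k,\omega_k,b_k,z_k$ for the values at the start of iteration $k$. Suppose that the initial subproblem has multipliers $(\nu,0)$ with $\nu>0$, and that

$$z_1\in T,\qquad\|x^1\|\le r/2,\qquad C_3\psi_1\le r/2.\tag{23}$$

The constant $C_3$ is specified below.

Assume that the states $1,\dots,k$ are admissible. Lemmas 4(a) and 2 give $z_{k+1}\in T'$. In particular, $\psi_{k+1}>0$. By Lemma 4(b),

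$$\sum_{j=1}^kb_j\le\psi_1-\psi_{k+1}<\psi_1,\qquad|\omega_{k+1}-\omega_1|\le C\psi_1.$$

Also $|\varphi_j|\le(5/0.004)\psi_j$ for $j\le k+1$. Hence $\|\Psi(x^{k+1})-\Psi(x^1)\|\le C\psi_1$.

By Lemma 4(c), $\|x^{k+1}\|\le r+O(\sqrt{b_k})$. For small $r$, this point lies in the fixed ball of Lemma 3. The bi-Lipschitz property therefore gives

$$\|x^{k+1}-x^1\|\le C_3\psi_1,$$

with $C_3$ independent of $k$, $r$ and the problem. By (23), $\|x^{k+1}\|\le r$. By induction, all states are admissible.

It follows that $b_k\asymp\psi_k^2$ and $\psi_k-\psi_{k+1}\asymp\psi_k^2$, with $\psi_k>0$. Thus $\psi_k\to0$ and $1/\psi_{k+1}-1/\psi_k\asymp1$, so that $\psi_k\asymp1/k$.

Consequently $\varphi_k=O(1/k)$, and $\omega_k$ converges with error $O(1/k)$. By Lemma 3, $x^k$ converges to a point $x^\infty$ with $\|x^k-x^\infty\|\asymp1/k$. The other rates follow from (14) and Lemma 4(c).

Since $r$ is small, $c_1(x^\infty)\ge1/2$ and $c_2(x^\infty)\ge1$. By (W.2), there is a direction along which both constraints have negative derivative. Hence $x^\infty$ is infeasible and is not stationary for $V$.

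*(ii) The initial iteration.* For a small number $p_*>0$, consider the problem $(\hat f,\ \hat c_1-p_*,\ \hat c_2)$. It belongs to $\mathcal P(r)$ and has the same functions $\varphi,\psi,\omega$ as the model problem. Define $\nu$ and $R$ by

$$b(\nu)=4p_*^2,\qquad R:=2(\nu+p_*),$$

and let $x^0:=(R,1,0)$. As $p_*\to0$, we have $R\to\infty$. So for small $p_*$, the function $B$ vanishes near $x^0$.

Since $M_0=I$, the subproblem has the solution $d=(p_*-R,-1,0)$ with multipliers $(\nu,0)$. Indeed,

$$\nabla\hat f(x^0)+d+\nu e_p=0,$$

the first linearized constraint holds with equality, and the second has the value $2+\Lambda Sp_*-\Lambda<0$.

At $x^0+d=(p_*,0,0)$ we have $V\le4$. At $x^0$ we have $V\ge\Lambda SR\ge4R$. The objective function decreases along the full step. Thus, for every $\alpha\ge\nu$ and small $p_*$,

$$P_\alpha(x^0)-P_\alpha(x^0+d)\ge\tfrac13R\,(4R-4)>\|d\|^2.$$

The unit step is therefore accepted for every $\sigma\in(0,1)$, and $x^1=(p_*,0,0)$. By (12),

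$$z_1\to\big(-\tfrac12,\ \tfrac12(\tfrac32-S)\big)\in\operatorname{int}T\qquad(p_*\to0).$$

Fix $p_*$ so small that $z_1\in\operatorname{int}T$ and the two inequalities in (23) are strict.

The multiplier $\nu$ is positive, the second linearized constraint is strictly satisfied, and the decrease of $P_\nu$ strictly exceeds $\|d\|^2$. The violation also decreases strictly, so larger penalty parameters only increase the decrease of $P_\alpha$. The quantities involved, as well as $x^1$ and $z_1$, depend continuously on $x^0$ and on the problem. Hence (23) holds for all problems in a neighborhood $\mathcal U\subset\mathcal P(r)$ and all starting points in a neighborhood $U$ of $(R,1,0)$. Part (i) completes the proof. ∎

**Remark 1** Since $\xi_k<0$ along these runs, Theorem 2 applies to the modified Newton formula of [7] with the parameters used there:

$$\alpha_0=1,\qquad\tau=0.01,\qquad\sigma=0.2,\qquad\beta=0.95.$$

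Every subproblem is strictly feasible, $\{x^k\}$ is bounded, and $M_k\succeq0.1I$. Thus the convergence statement in Section 4 of [7] is false, even for generic well-posed problems. Theorem 1 of [7] is not contradicted, since the multipliers and matrices are unbounded.

**Remark 2** Failure from an open set of starting points also occurs for $K=K^{l_1}\times K^{l_2}$ with arbitrary $l_1,l_2\ge1$. Take a problem from Theorem 2 for $K^1\times K^1$. Introduce variables $u_j\in\Re^{l_j-1}$, use the constraints $(-c_j(x),u_j)\in K^{l_j}$, and add $\frac12\|u\|^2$ to the objective function.

The new problem is well posed. For small $u^0$, the first subproblem gives $\Delta u=-u^0$, and its unit step is still accepted. Afterwards the matrices are block diagonal, $u^k=0$, and $x^k$ is the sequence of Theorem 2. We do not claim stability under perturbations that couple $u$ with $x$.

## 5 Concluding Remarks

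We have determined which margins $\delta(1+\|H_k\|)^a$, $0\le a\le1$, make the shifting and clipping rules globally convergent on all well-posed problems when $\beta\in[0.95,1)$. The exponent $a=1$ does. Every smaller exponent fails on an open set of problems and starting points. In particular, for the modified Newton formula, the boundedness assumptions in [7] cannot be derived from a constraint qualification, even after discarding a nowhere dense set of problems.

The restriction on $\beta$ is used to control the rounding of the step size in Lemma 2. We have not settled whether stable failure occurs for smaller factors such as $\beta=1/2$, or for a single cone of dimension at least three. Our analysis also uses the full subproblem multiplier in the Hessian, as [7] does, and does not cover damped multiplier updates. The constants in the construction have not been optimized, and we make no claim about how often this behavior occurs in computation.
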